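# Targeted Likelihood Based Estimation for Classes of Longitudinal Mediation Parameters: An Exact Criterion for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2023) showed that one targeted estimate of the data likelihood can be efficient for a fixed finite list of longitudinal mediation parameters while obeying every constraint that links them. We determine how far this property extends. The targets are the counterfactual means of an arbitrary bounded class of outcomes, which may be infinite or may change with the sample size. For continuously distributed baseline covariates, we construct one updated likelihood whose distance from the efficient linear expansion is controlled by the squared initial error and the combinatorial discrepancy of the class. We also prove a matching converse. For a fixed class, an update that is uniformly efficient exists if and only if the discrepancy on $n$ points is $o(\sqrt n)$. This criterion admits classes that are not Donsker, and the same bounds identify the best polynomial order of the remainder.

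## 1. Introduction

A longitudinal mediation study rarely reports one number. An analyst may want the risks of several competing events at every visit, or the joint distribution of several biomarkers, under each combination of treatment and mediator regimes. Random interventions identify such quantities in the presence of time-varying confounding (Zheng and van der Laan, 2017). The quantities constrain one another, and separately constructed estimates can violate the constraints.

Wang, van der Laan, Petersen, Gerds, Kvist and van der Laan (2023) address this with a targeted maximum likelihood estimator (TMLE) that evaluates all targets at one updated likelihood. The estimates then lie in the joint parameter space, which is the boundedness property of Robins et al. (2007). Their efficiency result concerns a fixed number of targets. It assumes that the targeting iterations converge, that the updated influence curves lie in a Donsker class, and that a second-order remainder is negligible.

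We ask for which families of targets one updated likelihood can be efficient. Let $d_n$ be the discrepancy of the outcome class on $n$ points, and let $d_n^*$ be the regularized version defined in Section 3.3. We obtain three results.

1. When the baseline distribution has no atoms, one update attains the efficient expansion, uniformly over the targets, with remainder $O_P(r_n^2+d_n^*/n)$. Here $r_n$ is the error of the initial fit. Nothing is assumed about the updated fit (Theorem 5.1).
2. For every class, the smallest worst-case remainder of an update is equivalent to $d_n/n$, once both are regularized in the same way. This holds even when the true conditional densities are supplied as the initial fit (Theorem 5.2).
3. For an arbitrary baseline distribution, any jointly efficient estimator of $S$ targets can be turned into an efficient substitution estimator if $S\log S=o(n)$ (Section 6).

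Several earlier methods treat many targets. Universal least favorable submodels (van der Laan and Gruber, 2016) target whole curves, with efficiency under Donsker-type conditions on the updated fit (Cai and van der Laan, 2018; Rytgaard and van der Laan, 2021). Cho et al. (2023) debias one fit for many parameters, under conditions imposed on each parameter. Estimating equations allow very many targets (Belloni et al., 2018), and Ou, He and Nabi (2026) give sequentially robust one-step estimators of longitudinal path-specific effects. These last two approaches need not respect the parameter space. To our knowledge, no earlier work characterizes the classes for which efficiency and joint boundedness are compatible. Mendelson (2011) compares discrepancy with empirical processes, but does not consider substitution estimation. Borrowed techniques are credited where they are used.

Sections 2 and 3 set out the model and the targets, and Section 4 describes the initial fit. Section 5 gives the update, the main theorems and examples. Section 6 treats multiple robustness and tied baseline values. The proofs are in the appendices.

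## 2. Data and Model

We observe $n$ independent copies of
$$O=(L_0,A_1,R_1,Z_1,L_1,\dots,A_K,R_K,Z_K,L_K)\sim P_0 .$$
The treatments $A_t$ take finitely many values and may include censoring indicators. The mediators $Z_t$ and the covariates $R_t,L_t$ are Euclidean. Put $X_0=L_0$, and list the other non-treatment nodes in time order as $X_1,\dots,X_J$, where $J=3K$. Write $\bar X_j=(X_0,\dots,X_j)$, and let $H_j$ collect all nodes that precede $X_j$.

An element $P$ of the nonparametric model $\mathcal M$ consists of a law for $L_0$ and a conditional density, or *factor*, for each later node. The reference measures are arbitrary and $\sigma$-finite. We write $p_j$ for the factor of $X_j$, $P_n$ for the empirical distribution, $P\varphi=\int\varphi\,dP$, and $\|\cdot\|_2$ for the $L^2(P_0)$ norm.

## 3. Target Parameters

### 3.1. Natural Direct and Indirect Effects

Let $\mathcal G$ be a set of pairs $g=(\bar a,\bar a')$ of treatment regimes. Let $\bar a^g_j$ be the treatment history preceding $X_j$, taken from $\bar a'$ if $X_j$ is a mediator and from $\bar a$ otherwise. Under the law $P^g$, the node $L_0$ is drawn from $P$ and each $X_j$ is drawn from $p_j(\cdot\mid\bar X_{j-1},\bar a_j^g)$.

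The outcome $Y\in\mathcal Y$ is a fixed measurable function of $\bar X_J$. Let $\mathcal F$ be a countable class of measurable functions $\mathcal Y\to[-1,1]$. The targets are
$$\Psi_{g,f}(P)=E_{P^g}f(Y),\qquad g\in\mathcal G,\ f\in\mathcal F .$$
Under the identification assumptions of Zheng and van der Laan (2017), the natural indirect effect is $\Psi_{(\bar a,\bar a),f}-\Psi_{(\bar a,\bar a'),f}$ and the natural direct effect is $\Psi_{(\bar a,\bar a'),f}-\Psi_{(\bar a',\bar a'),f}$. We drop the subscripts to denote the whole array, and $\|\cdot\|$ is the supremum norm over $(g,f)$.

We use two assumptions on $P_0$.

**(A1) Strong positivity.** For all $g$ and $j\ge1$, the density of $(\bar X_{j-1},\bar a_j^g)$ given $L_0$ under $P_0^g$ is at most $M$ times the density of $H_j$ given $L_0$ under $P_0$.

**(A2) No ties.** The law of $L_0$ has no atoms.

One continuous baseline covariate is enough for (A2).

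### 3.2. Efficient Influence Curve

Let $W_j=W_j^g(P)$ be the density ratio in (A1), computed at $P$. It vanishes unless the treatment history is $\bar a_j^g$, and
$$E_P[W_j\,\varphi(H_j,X_j)\mid L_0]=E_{P^g}[\varphi(\bar X_{j-1},\bar a_j^g,X_j)\mid L_0].\tag{1}$$
Put $Q_j=E_{P^g}[f(Y)\mid\bar X_j]$. Conditional expectations given the past are always computed by integrating the later factors. The efficient influence curve (Zheng and van der Laan, 2017; Wang et al., 2023) is
$$D(P)=Q_0-\Psi(P)+\sum_{j=1}^JD_j(P),\qquad D_j(P)=W_j(Q_j-Q_{j-1}).$$
We measure a likelihood $P$ by its remainder
$$\mathcal E_n(P)=\|\Psi(P)-\Psi(P_0)-P_nD(P_0)\| .$$
An estimator $P_n^*$ is *uniformly efficient* if $\sqrt n\,E\,\mathcal E_n(P_n^*)\to0$ uniformly over the $P_0$ under consideration.

### 3.3. Discrepancy of the Outcome Class

Define $d_0=0$ and
$$d_k=\max_{l\le k}\ \sup_{y_1,\dots,y_l\in\mathcal Y}\ \min_{\chi\in\{-1,1\}^l}\ \sup_{f\in\mathcal F}\Big|\sum_{i=1}^l\chi_if(y_i)\Big| .$$
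Fix $\gamma\in(0,1/2)$. For a nonnegative sequence $(b_k)$, put
$$b_n^*=\max_{1\le k\le n}(n/k)^\gamma(1+b_k).$$
For a fixed sequence and any $\alpha>\gamma$, we have $b_n^*=o(n^\alpha)$ if and only if $b_n=o(n^\alpha)$. The same holds with $O$ in place of $o$. Since $\gamma$ may be arbitrarily small, the regularization does not affect polynomial rates.

## 4. Initial Estimation of Data Likelihood

Split the subjects into $V$ folds. For each fold, estimate all factors, including the treatment factors, from the other folds.

**(A3)** The ratio $\rho$ of each estimated factor to the true factor lies in $[1/M,M]$, with $0/0=1$.

Let $r_n^2$ be the sum of $E\|\rho-1\|_2^2$ over the folds and the factors. Let $P_{0,i}$ be the true law of $O$ given $L_0=L_{0,i}$. Let $\hat P_i$ be the corresponding law under the fit that omits the fold of subject $i$.

An *update* is a data-dependent element of $\mathcal M$ with two properties. Its baseline law is the empirical one, and its factors at $L_0=L_{0,i}$ vanish wherever the initial factors for subject $i$ vanish. Fluctuations $(1+\epsilon^\top D)p$ of the later factors, as used by Wang et al. (2023), produce updates when the baseline law is empirical. Under (A2) the $L_{0,i}$ are almost surely distinct, so factors specified subject by subject define one distribution.

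## 5. Targeted Estimation

### 5.1. Updating One Factor per Subject

Let $\hat D_{ij}$ and $\hat Q_{i}$ be $D_j$ and $Q_0(L_{0,i})$ at the fit for subject $i$, and put $\hat D_i=\sum_{j=1}^J\hat D_{ij}$. The cross-fitted one-step estimator is
$$T_n=\frac1n\sum_i\{\hat Q_i+\hat D_i(O_i)\}.$$
Let $m$ be the least power of two with $m\ge J$, and choose $\kappa\in(0,1/2]$.

**Algorithm 1.**

1. Choose functions $u_i$ of $O$ with $|u_i|\le\kappa/(2m)$ that minimize, to within 1,
$$e_1=\Big\|\sum_i\{\hat D_i(O_i)-\hat P_i(u_i\hat D_i)\}\Big\|.$$
2. For $j\le J$, put
$$h_{ij}=E_{\hat P_i}[u_i\mid H_j,X_j]-E_{\hat P_i}[u_i\mid H_j],\qquad w_{ij}=m\hat P_i(h_{ij}\hat D_{ij}).$$
For $J<j\le m$, put $w_{ij}=0$. Choose indices $j(i)\in\{1,\dots,m\}$ that minimize
$$e_2=\Big\|\sum_i\Big\{w_{i,j(i)}-\frac1m\sum_jw_{ij}\Big\}\Big\|.$$
3. At $L_0=L_{0,i}$, multiply the factor of $X_{j(i)}$ by $1+mh_{i,j(i)}$, making no change if $j(i)>J$. Call the resulting update $P_n^*$.

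Step 1 is a convex problem, similar to approximate covariate balancing (Zubizarreta, 2015). Choosing the $u_i$ from a countable dense family of simple functions makes the procedure measurable.

The g-formula is linear in each factor separately, and only one factor changes at each baseline value. Hence (1) gives exactly $\Psi(P_n^*)=n^{-1}\sum_i\{\hat Q_i+w_{i,j(i)}\}$. Also $m^{-1}\sum_jw_{ij}=\hat P_i(u_i\hat D_i)$, because $\hat D_{ij}$ has conditional mean zero given $H_j$ under $\hat P_i$. Therefore
$$\|\Psi(P_n^*)-T_n\|\le(e_1+e_2)/n.\tag{2}$$

### 5.2. Asymptotic Efficiency and Simultaneous Inference

From here on, $c$ and $C$ are positive constants that depend only on $K,M,V,|\mathcal G|$ and $\gamma$. They do not depend on $\mathcal F$, so the class may vary with $n$.

**Theorem 5.1 (Efficiency).** Under (A1)–(A3), the ratio of each factor of $P_n^*$ to its initial estimate lies in $[1-\kappa,1+\kappa]$, and
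$$E\,\mathcal E_n(P_n^*)\le C\kappa^{-7}\Big(r_n^2+\frac{d_n^*}{n}\Big).$$

The proof is in Appendix B. Thus $P_n^*$ is uniformly efficient when $d_n^*=o(\sqrt n)$ and $r_n=o(n^{-1/4})$ uniformly. If $\kappa\to0$ slowly enough, the updated factors are also consistent.

The quantities $e_1$ and $e_2$ are observed. By (2), any simultaneous confidence band centered at $T_n$ remains valid when it is centered at $\Psi(P_n^*)$ and each half-width is increased by $(e_1+e_2)/n$.

### 5.3. Necessity of the Discrepancy Condition

Define
$$\ell_n=\sup_{P_0}\ \inf_{\tilde P_n}\ n\,E\,\mathcal E_n(\tilde P_n).$$
The supremum is over all $P_0$ satisfying (A1) and (A2). The infimum is over all updates of the *true* factors, and these updates may depend on $P_0$. So $\ell_n/n$ is the cost of joint boundedness when there is no nuisance error.

**Theorem 5.2 (Matching converse).** Let $Y=L_K$, and suppose that the number $q$ of treatment histories satisfies $2\le q\le M$. For every class $\mathcal F$ and every $n$,
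$$c\,d_n^*\le\ell_n^*\le C\,d_n^* .$$

The proof is in Appendix C. Choosing $\gamma<\alpha$ gives the following corollary.

**Corollary 5.3.** Fix $\mathcal F$ in the setting of Theorem 5.2. For each $\alpha>0$, we have $\ell_n=o(n^\alpha)$ if and only if $d_n=o(n^\alpha)$, and likewise with $O$. In particular:

- If $d_n=o(\sqrt n)$, Algorithm 1 is uniformly efficient for every initial fit that satisfies (A3) with $r_n=o(n^{-1/4})$ uniformly.
- Otherwise no update is uniformly efficient, even when it starts from the true factors.

### 5.4. Examples

**Threshold events for linear scores.** Let $\mathcal F$ consist of the indicators of rational half-spaces in $\mathbb R^p$, with $p\ge2$. Then $d_n\asymp n^{1/2-1/(2p)}$ (Alexander, 1990; Matoušek, 1995). Algorithm 1 has remainder $O_P(r_n^2+n^{-1/2-1/(2p)})$. No update has worst-case expected remainder $o(n^{-1/2-1/(2p)})$.

**Distribution functions.** For orthants in $\mathbb R^p$, we have $d_n=O(\log^pn)$ (Nikolov, 2017). The remainder is therefore $O_P(r_n^2+n^{-1+\gamma})$ for every $\gamma>0$. For each $g$, the error is the integral of $f$ against a signed measure. The bound thus extends to mixtures of orthant indicators. These include all càdlàg outcomes with sectional variation norm at most one, the class underlying the highly adaptive lasso.

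**Unstructured lists.** Let $|\mathcal F|=S\le n$. Then $d_k\le C\sqrt{k\log(eS/k)}$ for $k\le S$, and $d_k\le C\sqrt S$ for all $k$ (Spencer, 1985; Lovász et al., 1986). With $\gamma=1/4$ we get $d_n^*\le C(nS)^{1/4}$, which is $o(\sqrt n)$ when $S=o(n)$.

**A class that is not Donsker.** For $j\ge1$, let $\psi_{jl}$ be the $2^j$ Haar functions that take the values $\pm1$ on a dyadic interval of length $2^{-j}$. Put $b_j=2^{-j/2}/(3j)$. Let $\mathcal F$ consist of the finite sums $\sum\theta_{jl}\psi_{jl}$ with $\theta_{jl}\in\{0,\pm b_j\}$. Alternating the signs along the ordered points gives
$$d_n\le\sum_jb_j\min(2^{j+1},n)=O(\sqrt n/\log n),$$
so the criterion holds. Under the uniform law, however, the supremum of the limiting Gaussian process is $\sum_{j,l}b_j2^{-j/2}|N_{jl}|$, with independent standard normal $N_{jl}$. This sum is almost surely infinite, so the class is not Donsker.

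## 6. Multiple Robustness and Tied Baseline Values

Put $\Delta_n=\inf_{P\in\mathcal M}\mathcal E_n(P)$. Under (A1) and (A2), Theorem 5.1 applied to the true factors gives $\Delta_n=O_P(d_n^*/n)$. Without (A2), subjects who share a baseline value must share their factors, and products of updates enter the g-formula. A different construction controls these products for finite lists.

**Theorem 6.1 (Arbitrary baseline law).** Assume only (A1), and let $S=|\mathcal G||\mathcal F|<\infty$. Then
$$E\Delta_n\le C\sqrt{S\log(2S)}\,/n .$$

The proof is in Appendix D.

Now let $T$ be any estimator of $\Psi(P_0)$. Let $P_n^\dagger$ minimize $\|\Psi(P)-T\|$ over $\mathcal M$ to within $1/n$. The triangle inequality gives
$$\begin{aligned}\|\Psi(P_n^\dagger)-\Psi(P_0)\|&\le2\|T-\Psi(P_0)\|+1/n,\\ \mathcal E_n(P_n^\dagger)&\le2\|T-\Psi(P_0)-P_nD(P_0)\|+\Delta_n+1/n .\end{aligned}$$
By the first inequality, $\Psi(P_n^\dagger)$ is consistent under every pattern of misspecification for which $T$ is consistent in this norm. This includes the sequential patterns of Ou, He and Nabi (2026). By the second, it inherits the efficient expansion of $T$ whenever $\Delta_n=o_P(n^{-1/2})$. Neither (A3) nor a common rate for the nuisance estimators is needed here.

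## 7. Discussion

Discrepancy determines the cost of reporting all mediation estimates from one updated likelihood. The Donsker property, which concerns random signs, can fail while the best choice of signs still permits efficiency.

The results have limits. Theorem 5.1 concerns Algorithm 1 and makes no claim about the iterations of Wang et al. (2023). Step 2 is combinatorial, and we have not studied its running time. The constants grow with $K$, and the power of $\kappa$ has not been optimized. The converse concerns updates as defined in Section 4 and is a worst case over $P_0$.

When baseline values are tied, one may append an independent uniform variable to $L_0$. Theorem 5.1 then applies, and the estimate lies in the convex hull of $\Psi(\mathcal M)$. It therefore obeys all monotonicity and sum constraints. For membership in $\Psi(\mathcal M)$ itself we have only Theorem 6.1, and the exact criterion in that case remains open.

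## Appendix A. Four Lemmas on Discrepancy

In this appendix $\mathcal F$ is finite, and we exclude the trivial case $d_1=0$. Let $\mathcal B_0$ consist of the arrays that equal $\pm(f(y))_{f\in\mathcal F}$ in one row $g$, for some $y$, and vanish in the other rows. Signing each row separately shows that any $k$ elements of $\mathcal B_0$ have a signed sum of norm at most $d_k$.

Let $\mathcal B$ be the convex hull of $\mathcal B_0$. If signed measures $\mu^g$ on $\mathcal Y$ have total variation norms that sum to at most $t$, then $(\int f\,d\mu^g)_{g,f}\in t\mathcal B$.

Given arrays $\nu_1,\dots,\nu_k$, write $\|x\|_\nu=\|\sum_ix_i\nu_i\|$ for $x\in\mathbb R^k$. We write $|x|_p$ for the $\ell_p$ norm. The symbols $\epsilon$ and $\sigma$ denote vectors of independent fair signs.

**Lemma A.1.** Let $\nu_1,\dots,\nu_k\in\mathcal B$ and $0<\theta\le1$. There is a function $\mu=\mu(\sigma)\in[-1,1]^k$ with
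$$E\mu=0,\qquad E|\mu|_2^2\le2\theta k,\qquad\|\sigma-\mu\|_\nu\le128\,\theta^{-3}d_k .$$

*Proof.* Put $\lambda=16/\theta^2$, and let $U$ be uniform on $[-1,1]^k$. We first show that
$$\Pr(\|U\|_\nu\le\lambda d_k)\ge e^{-\theta k/2}.\tag{3}$$

Suppose that all $\nu_i\in\mathcal B_0$. We use the bitwise rounding of Lovász et al. (1986). Let $x\in\lambda2^{-l}\mathbb Z^k$ with $l\ge1$. On the coordinates that are odd multiples of $\lambda2^{-l}$, choose signs $\chi$ with $\|\chi\|_\nu\le d_k$, and set $\chi_i=0$ elsewhere. Both points $x\pm\lambda2^{-l}\chi$ lie in $\lambda2^{-l+1}\mathbb Z^k$, and their $\ell_1$ norms average to $|x|_1$. Keep the one with the smaller $\ell_1$ norm and repeat.

Starting in the cube, we reach a point $z\in\lambda\mathbb Z^k$ with $|z|_1\le k$ and $\|x-z\|_\nu\le\lambda d_k$. The number of such $z$ is at most
$$(1+\lambda)^{k/\lambda}\Big(\sum_{s\in\mathbb Z}(1+\lambda)^{-|s|}\Big)^k=(1+\lambda)^{k/\lambda}(1+2/\lambda)^k\le e^{2k/\sqrt\lambda}=e^{\theta k/2}.$$
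The starting points are dense in the cube, so the closed $\|\cdot\|_\nu$-balls of radius $\lambda d_k$ about these $z$ cover it. By Anderson's inequality, no translate of a symmetric convex set has larger probability under $U$ than the set itself. This proves (3) on $\mathcal B_0$.

We pass to the convex hull by a volume argument in the manner of Dadush et al. (2018). Ball (1988) proved that if $G\ge0$ is even and log-concave with $0<\int G<\infty$, then $x\mapsto(\int_0^\infty G(tx)\,dt)^{-1}$ is a norm. Take
$$G(w,t)=1\{|t|\le1\}\,\Pr\Big(\Big\|w+\sum_{i\ge2}U_i\nu_i\Big\|\le\lambda d_k\Big),$$
which is log-concave by Prékopa's theorem. The probability in (3) equals $\int_0^\infty G(t\nu_1,t)\,dt$. Its reciprocal is therefore convex in $\nu_1$, and likewise in each $\nu_i$. Hence (3) holds on $\mathcal B$.

Now choose a maximal set of sign vectors whose pairwise $\|\cdot\|_\nu$-distances exceed $4\lambda d_k/\theta$. Let $B=\{x\in[-1,1]^k:\|x\|_\nu\le\lambda d_k\}$. As $\chi$ runs over the chosen set, the sets $\theta\chi/2+B$ are disjoint and lie in $(1+\theta/2)[-1,1]^k$. By (3), there are at most $e^{\theta k}$ of them. Assigning each sign vector to a nearest chosen one partitions $\{-1,1\}^k$ into at most $e^{\theta k}$ cells. Each cell has diameter at most $8\lambda d_k/\theta=128\,\theta^{-3}d_k$.

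Let $\mu$ be the mean of the cell containing $\sigma$. Only the second moment remains to be checked. For a cell with probability $p$ and mean $z$, Jensen's inequality gives
$$p\,e^{|z|_2^2}\le Ee^{\langle z,\sigma\rangle}\le e^{|z|_2^2/2}.$$
Hence $E|\mu|_2^2\le2\sum p\log(1/p)\le2\theta k$. ∎

**Lemma A.2.** For $\nu_1,\dots,\nu_k\in\mathcal B$, $k\le n$ and $0<b\le1$,
$$E\min_{|v|_\infty\le b}\|\epsilon-v\|_\nu\le Cb^{-7}d_n^*(k/n)^\gamma .$$

*Proof.* We generate $\epsilon$ by a random walk that freezes coordinates, a device familiar from Lovett and Meka (2015). Define $\zeta$ by $2^7\zeta^\gamma=1/2$. Let $\eta_0\in(b/8,b/4]$ be a power of two, and put
$$\eta_l=2^{-l}\eta_0,\qquad N_l=\lceil2/(\zeta\eta_l^2)\rceil,\qquad\theta_l=\zeta/(4N_l).$$

Start at $x=0$. Phase $l=0,1,\dots$ has $N_l$ rounds and its own vector $v^l$, initially zero. In a round, coordinate $i$ is *active* if $|x_i|<1$ and $|v_i^l|\le\eta_l$. Draw fresh signs $\sigma$ on the active coordinates, and take $\mu$ from Lemma A.1 for those coordinates with $\theta=\theta_l$. Add $\eta_l\sigma$ to $x$ and $\eta_l\mu$ to $v^l$.

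The walk stays in the cube, because $x\in\eta_l\mathbb Z^k$. Also $|v^l|_\infty\le2\eta_l$, so $v=\sum_lv^l$ satisfies $|v|_\infty\le b$.

Let $I_l=\{i:|x_i|<1\}$ at the start of phase $l$, and condition on the history up to that time. Within the phase $v^l$ is a martingale, so at the end $E|v^l|_2^2\le2N_l\eta_l^2\theta_l|I_l|$. The expected number of coordinates with $|v_i^l|>\eta_l$ is thus at most $\zeta|I_l|/2$.

Every other member of $I_{l+1}$ was active in all $N_l$ rounds. An active round increases $x_i^2\le1$ by $\eta_l^2$ in conditional mean, so coordinate $i$ has at most $\eta_l^{-2}$ active rounds in expectation. By Markov's inequality, it is active throughout with probability at most $\zeta/2$. Together these bounds give $E|I_l|\le\zeta^lk$.

The walk therefore stops almost surely at a vertex $\epsilon$. Every nonempty product of distinct coordinates of $x$ is a bounded martingale started at zero, so $\epsilon$ is uniform. Finally, Lemma A.1 and Jensen's inequality give
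$$E\|\epsilon-v\|_\nu\le\sum_l128N_l\eta_l\theta_l^{-3}\,Ed_{|I_l|}\le Cb^{-7}\sum_l2^{7l}d_n^*(\zeta^lk/n)^\gamma .$$
The series converges by the choice of $\zeta$. ∎

**Lemma A.3.** Let $\nu_1,\dots,\nu_k$ lie in any normed space, and let $0<c_0\le1$. Suppose that for each $I\subset\{1,\dots,k\}$ there is a function $\xi^I(\epsilon)\in[-1,1]^k$, vanishing outside $I$, with
$$E[\epsilon_i\xi_i^I]\ge c_0\quad(i\in I),\qquad E\|\xi^I\|_\nu\le\Lambda(|I|/k)^\gamma .$$
Then some $\chi\in\{-1,1\}^k$ satisfies $\|\chi\|_\nu\le\Lambda/\{1-(1-c_0^2/8)^\gamma\}$.

*Proof.* Start at $x=0$. Given $x\in[-1,1]^k$, put $t_i=1-|x_i|$, draw a fresh $\epsilon$, and set
$$\xi=\int_0^1\xi^{\{i:\,t_i>s\}}(\epsilon)\,ds.$$
Then $|\xi_i|\le t_i$ and $E\xi_i^2\ge(E\epsilon_i\xi_i)^2\ge c_0^2t_i^2$. By concavity, $E\|\xi\|_\nu\le\Lambda(\sum_it_i/k)^\gamma$.

Move to $x+\xi$ or $x-\xi$ according to an independent fair coin. The two possible new values of $t_i$ are at most $t_i+|\xi_i|$ and $t_i-|\xi_i|$, in some order. For $|z|\le1$ we have $(\sqrt{1+z}+\sqrt{1-z})/2\le1-z^2/8$. Hence each step multiplies $E\sqrt{t_i}$ by at most $1-c_0^2/8$, and after $l$ steps
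$$E\sum_it_i\le E\sum_i\sqrt{t_i}\le k(1-c_0^2/8)^l.$$
The walk thus converges almost surely to a vertex. Summing the bounds on $E\|\xi\|_\nu$, with Jensen's inequality, proves the claim. ∎

Apply Lemma A.2 with $b=1/2$ to each subset $I$, and take $\xi^I=(\epsilon-v)/2$ on $I$, where $v$ is the minimizer. Lemma A.3 with $c_0=1/4$ then gives
$$\min_{\chi\in\{-1,1\}^n}\|\chi\|_\nu\le Cd_n^*\qquad\text{for all }\nu_1,\dots,\nu_n\in\mathcal B.\tag{4}$$

**Lemma A.4.** For $\nu_1,\dots,\nu_k\in\mathcal B$, we have $E\|\epsilon\|_\nu\le C\sqrt{k(1+d_k)}$.

*Proof.* By convexity and the triangle inequality over rows, it suffices to bound $E\sup_f|\sum_i\epsilon_if(y_i)|$ for at most $k$ points. Call a subset of these points $t$-shattered if there are levels $s_i$ such that every sign pattern $\chi$ on the subset has an $f$ with $\chi_i(f(y_i)-s_i)\ge t$ throughout. Let $\mathrm{vc}(t)$ be the largest size of such a subset. Subtracting the functions for $\chi$ and $-\chi$ shows that $t\,\mathrm{vc}(t)\le d_k$.

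Mendelson and Vershynin (2003, Theorem 1) proved that a class bounded by one has covering numbers satisfying $\log N(t)\le C\,\mathrm{vc}(ct)\log(2/t)$ for $0<t<1$, in $L^2$ of any probability measure. Dudley's bound $C\sqrt k\int_0^1\sqrt{\log(1+N(t))}\,dt$ now gives the result. ∎

## Appendix B. Proof of Theorem 5.1

The ratio bound follows from $|mh_{ij}|\le\kappa$. By (2), it remains to bound the remainder of $T_n$ and the quantities $e_1$ and $e_2$.

We may assume that $\mathcal F$ is finite. Indeed, the constraint set in Step 1 is weakly compact and the set in Step 2 is finite. Each optimal value is therefore the increasing limit of its values over finite subclasses, and monotone convergence applies.

**The one-step estimator.** Fix a fold and condition on its training data. Let $r^2$ be the sum of $\|\rho-1\|_2^2$ over its factors, and let $\rho_j$ be the ratio for $X_j$. Hats denote fitted quantities, and $W_j,Q_j$ are evaluated at $P_0$. By (1) and (A1),
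$$E_{P_0^g}(\rho_j-1)^2\le Mr^2,\tag{5}$$
where $\rho_j$ is evaluated at $\bar a_j^g$.

The weight $\hat W_j$ equals $W_j$ times a product of the ratios $\rho_l$ at $\bar a_l^g$, for $1\le l<j$, divided by a product of ratios at the observed history. So (A3), (1) and (5) give $\hat W_j\le C$ and $\|\hat W_j-W_j\|_2\le Cr$. In particular, $\hat D_{ij}(o)\in C\mathcal B$.

Let $\phi=Q_0+\sum_{j\ge1}D_j$. By (1), the sum $\sum_jP_0[W_j(\hat Q_j-\hat Q_{j-1})]$ telescopes to $\Psi(P_0)-P_0\hat Q_0$. Hence
$$P_0\hat\phi-\Psi(P_0)=\sum_jP_0[(\hat W_j-W_j)(\hat Q_j-\hat Q_{j-1})]=\sum_jP_0[(\hat W_j-W_j)(1-\rho_j)\hat Q_j].$$
By the Cauchy–Schwarz inequality, this has norm at most $Cr^2$.

Let $\tau_j$ be the total variation norm of the difference between the fitted and true laws of $Y$ given $\bar X_j$ under $g$. Replacing the factors one at a time gives $\tau_j\le\sum_{l>j}E_{P_0^g}[\,|\rho_l-1|\mid\bar X_j]$. We have $\hat\phi(o)-\phi(o)\in t(o)\mathcal B$, where
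$$t=\sum_g\Big[\tau_0+\sum_j\{2|\hat W_j-W_j|+W_j(\tau_j+\tau_{j-1})\}\Big].$$
By (1) and (5), $\|t\|_2\le Cr$.

Now symmetrize, write $t=\int_0^\infty1\{t>s\}\,ds$, and apply Lemma A.4 to each set $\{i:t(O_i)>s\}$. Since $\sqrt{k(1+d_k)}\le\sqrt{nd_n^*}\,(k/n)^{(1+\gamma)/2}$, the inequalities of Jensen and Chebyshev give
$$E\Big\|\sum_{i\in\text{fold}}\{(\hat\phi-\phi)(O_i)-P_0(\hat\phi-\phi)\}\Big\|\le C\sqrt{nd_n^*}\int_0^\infty P_0(t>s)^{(1+\gamma)/2}ds\le Cr\sqrt{nd_n^*}.$$
Summing over the folds and using $2r\sqrt{d_n^*/n}\le r^2+d_n^*/n$ yields
$$E\|T_n-\Psi(P_0)-P_nD(P_0)\|\le C(r_n^2+d_n^*/n).\tag{6}$$

**The error in Step 1.** The optimal value is at most the sum of the optimal values for the separate folds. Fix a fold, and condition on its training data and its baseline values. Put $\kappa'=\kappa/(2m)$ and $x_i=\langle\beta,\hat D_i\rangle$. The dual formula for the distance to a convex set shows that the value for this fold is
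$$\max_{|\beta|_1\le1}\sum_i\{x_i(O_i)-\kappa'\hat P_i|x_i|\}.$$

Let $\eta_i=dP_{0,i}/d\hat P_i-1$. Averaged over $L_{0,i}$, the quantity $\hat P_i\eta_i^2$ is at most $Cr^2$. We have $\hat P_ix_i=0$ and $|x_i|\le C$, so splitting at $|\eta_i|=\kappa'/2$ gives
$$P_{0,i}x_i=\hat P_i(x_i\eta_i)\le\tfrac12\kappa'\hat P_i|x_i|+C\kappa^{-1}\hat P_i\eta_i^2 .$$
By (A3), $\tfrac12\kappa'\hat P_i|x_i|\ge2bP_{0,i}|x_i|$ for some $b=c\kappa\le1$. Apart from a term with mean at most $Cnr^2/\kappa$, the value is therefore bounded by
$$\Xi=\max_\beta\sum_i\{x_i(O_i)-P_{0,i}x_i-2bP_{0,i}|x_i|\}.$$

We use offset symmetrization, as in Liang et al. (2015). With $\varphi(x)=x+b|x|$,
$$x-x'-2b|x'|=\varphi(x)-\varphi(x')-b|x|-b|x'|.$$
Introduce independent copies $O_i'\sim P_{0,i}$, and swap each pair at random. This gives the first inequality in
$$E\Xi\le2E\max_\beta\sum_i\{\epsilon_i\varphi(x_i(O_i))-b|x_i(O_i)|\}\le2E\max_\beta\sum_i\{2\epsilon_ix_i(O_i)-b|x_i(O_i)|\}.$$
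The second inequality is contraction, applied to one sign at a time. Indeed, $\varphi$ is 2-Lipschitz, so for any bounded function $B$, symmetry in $(\beta,\beta')$ gives
$$\sup_{\beta,\beta'}\{\varphi(x_\beta)-\varphi(x_{\beta'})+B(\beta)+B(\beta')\}\le\sup_{\beta,\beta'}\{2(x_\beta-x_{\beta'})+B(\beta)+B(\beta')\}.$$

By duality again, the last bound on $E\Xi$ equals
$$4E\min_{|v|_\infty\le b/2}\Big\|\sum_i(\epsilon_i-v_i)\hat D_i(O_i)\Big\|.$$
Lemma A.2 bounds this by $C\kappa^{-7}d_n^*$. Since $d_n^*\ge1$, we obtain $Ee_1\le C\kappa^{-7}(nr_n^2+d_n^*)$.

**The error in Step 2.** Each $w_{ij}$ lies in $C\mathcal B$. Give every subject the block of indices $\{1,\dots,m\}$, and split each block in half. The averages of $w_{ij}$ over the two halves equal the block average plus or minus an element of $C\mathcal B$. By (4), we can choose one half for each subject so that the sum of the block averages changes by at most $Cd_n^*$. After $\log_2m$ such rounds every block is a singleton. Hence $e_2\le Cd_n^*$.

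Combining these bounds with (2) and (6) proves the theorem. ∎

## Appendix C. Proof of Theorem 5.2

Theorem 5.1 with the true factors and $\kappa=1/2$ gives $1+\ell_k\le Cd_k^*$. Since $(n/k)^\gamma d_k^*\le d_n^*$, the upper bound follows.

For the lower bound, take any list of at most $n$ points of $\mathcal Y$. Arrange it in $k$ pairs $(y_s,y_s')$, with at most one point left over. Put $\nu_s=((f(y_s)-f(y_s'))/2)_{f\in\mathcal F}$. We verify the hypothesis of Lemma A.3 for these vectors.

Fix a nonempty $I\subset\{1,\dots,k\}$, and consider a sample of size $|I|$ from the following $P_0$.

- $L_0$ is uniform on $[0,1]$, which is cut into equal cells indexed by $s\in I$.
- The treatment history is uniform on its $q$ values and independent of $L_0$.
- In cell $s$, the outcome is $y_s$ or $y_s'$ according as an independent fair sign $\sigma$ is $1$ or $-1$.
- All other nodes are constant.

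Then (A1) and (A2) hold. Fix $g=(\bar a,\bar a')\in\mathcal G$. In cell $s$,
$$\Psi_{g,f}(P_0)+D_{g,f}(P_0)=\tfrac12\{f(y_s)+f(y_s')\}+q\,1\{\bar A=\bar a\}\,\sigma\,\nu_s(f).$$
Under any update, the counterfactual outcome at a baseline value $L_{0,i}$ in cell $s$ is supported on $\{y_s,y_s'\}$. The conditional mean of $f(Y)$ is thus $\frac12\{f(y_s)+f(y_s')\}+v_i\nu_s(f)$ for some $v_i\in[-1,1]$ that does not depend on $f$. It follows that $|I|$ times the remainder is at least $\|\xi\|_\nu$, where
$$\xi_s=\sum_{i\text{ in cell }s}\big(q\,1\{\bar A_i=\bar a\}\sigma_i-v_i\big).$$
Now choose the $v_i\in[-1,1]$ to minimize $\|\xi\|_\nu$. Then $E\|\xi\|_\nu\le\ell_{|I|}$.

Call a cell *good* if it contains exactly one subject and that subject has $\bar A=\bar a$. This has probability at least $1/(eq)$. In a good cell let $\epsilon_s$ be that subject's sign, so that $\epsilon_s\xi_s\ge q-1\ge1$. For all other $s$, let $\epsilon_s$ be a fresh fair sign. Then $E[\epsilon_s\xi_s]\ge1/(eq)$ for $s\in I$.

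The $\epsilon_s$ are independent fair signs. They are independent of the cell counts, and each count has mean one. Hence $\xi^I=E[\xi\mid\epsilon]/(q+1)$ has entries in $[-1,1]$. It satisfies the hypothesis of Lemma A.3 with
$$c_0=\frac1{eq(q+1)},\qquad\Lambda=\ell_n^*(k/n)^\gamma .$$

Take $\chi$ from that lemma, and give $y_s$ the sign $\chi_s$ and $y_s'$ the sign $-\chi_s$. The leftover point contributes at most 1. So $d_l\le1+C\ell_n^*(l/n)^\gamma$ for $1\le l\le n$. Since $\ell_n^*(l/n)^\gamma\ge1$, we conclude that $d_n^*\le C\ell_n^*$. ∎

## Appendix D. Proof of Theorem 6.1

We construct a data-dependent element of $\mathcal M$ with a small remainder. The construction may use $P_0$. Include the index $j=0$, with $H_0$ empty, $W_0=1$ and $Q_{-1}=\Psi(P_0)$.

Let $u=(u_0,\dots,u_J)$, where $u_j$ is a function of $(H_j,X_j)$ with $|u_j|\le1/4$. Put $\bar u_j=u_j-E_{P_0}[u_j\mid H_j]$ and $\|u\|_2^2=\sum_j\|u_j\|_2^2$. Let $P_u$ multiply the true conditional law of each $X_j$ by $1+\bar u_j$. Then $\Psi(P_u)$ is affine in each $u_j$. By (1), its gradient in $L^2(P_0)$ is
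$$G_j(u)=W_j\{\Gamma_j-E_{P_0^g}[\Gamma_j\mid\bar X_{j-1}]\},\qquad\Gamma_j=E_{P_0^g}\Big[f(Y)\prod_{l\ne j}(1+\bar u_l)\,\Big|\,\bar X_j\Big].$$
Each of the $S$ coordinates of $G_j(u)$ is bounded by $C$. In $L^2(P_0)$, it is within $C\|u\|_2$ of the same coordinate of $D_j(P_0)$.

**The construction.** Start at $u=0$ and process the subjects in order. At step $i$, for each $j$, put $G=G_j(u)$ and solve
$$\Sigma=n^{-1}\mathrm{Id}+P_0(wGG^\top),\qquad w=1\{|u_j|\le1/8\}\min\Big\{1,\frac{n}{16\,G^\top\Sigma^{-1}G}\Big\}.$$
This is a regularized scatter equation of the type studied by Maronna (1976). Its right side is monotone in $\Sigma$. Iteration from $n^{-1}\mathrm{Id}+P_0GG^\top$ therefore decreases to a solution. Taking traces gives $P_0(wG^\top\Sigma^{-1}G)\le S$, whence
$$P_0(w<1)\le16S/n+64\|u_j\|_2^2.\tag{7}$$

Let $z_j$ be $wG-E_{P_0}[wG\mid H_j]$ evaluated at $O_i$. Simultaneously for all $j$, add to $u_j$ the function
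$$\delta_j=wG^\top\Sigma^{-1}z_j/n.$$
The quantity $s_j=z_j^\top\Sigma^{-1}z_j$ is at most $n/4$, and its mean given the earlier subjects is at most $S$. Moreover $|\delta_j|\le1/8$, and $\delta_j$ vanishes where $|u_j|>1/8$. So $|u_j|\le1/4$ throughout. Also $\|\delta_j\|_2^2\le s_j/n^2$. Since $u$ is a martingale, $E\|u\|_2^2\le CS/n$ at every step.

**The remainder.** At step $i$, the change in $\Psi(P_u)$ minus $D(P_0)(O_i)/n$ is a sum of three kinds of terms. The moments below are conditional on the earlier subjects and hold for each coordinate.

1. The terms $\{z_j-D_j(P_0)(O_i)\}/n$. These are centered. By (7), their second moments are at most $C(S/n+\|u\|_2^2)/n^2$.
2. The terms $-\Sigma^{-1}z_j/n^2$. These are centered, and their squares are at most $s_j/n^3$.
3. Terms that are multilinear in two or more of the $\delta_j$. By (1) and the Cauchy–Schwarz inequality, each is at most $C\|\delta_j\|_2\|\delta_l\|_2$ in absolute value for two of its indices. Its square is thus at most $Cs_j/n^3$. If $j$ is its largest index, the term is linear in $z_j$, while the other $z_l$ are functions of $H_j$. It is therefore centered.

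All of these terms are bounded by $C/n$. So $\Psi(P_u)-\Psi(P_0)-P_nD(P_0)$ is the final value of a martingale with increments at most $C/n$. The predictable variations of its coordinates have a common bound $\Omega$, with $E\Omega\le CS/n^2$.

Let $N$ be any coordinate of this final value, and let $0<\lambda\le cn$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $E\exp(\pm\lambda N-\lambda^2\Omega)\le1$. Summing over the coordinates and the two signs, and applying Jensen's inequality, we get
$$E\,\mathcal E_n(P_u)\le\lambda E\Omega+\log(2S)/\lambda .$$
The choice $\lambda=cn\sqrt{\log(2S)/S}$ completes the proof. ∎
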